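\documentclass[conference,compsoc]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[nocompress]{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\FT}{\mathcal{F}_T}

\begin{document}

\title{Learn It Now, Leak It Later:\\ Private-State Leakage under Passive Monitoring of Adaptive Dialogues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monitor that knows the exact law of an agent's dialogue still does not know how much private state the dialogue carries. Pandey, Duttagupta, Zou and Bhati characterised the compatible leakage for a single round and left adaptive senders open. We determine the largest compatible leakage for any number $T$ of rounds to within $\log_2(6mT^2)$ bits, where $m$ is the number of memory states of the private source. The reference sender and the receiver are arbitrary, the audited law is preserved exactly, and the error does not depend on any alphabet size. The answer is the entropy of the messages minus the least expected unused service of a queue, whose arrivals are state surprisal and whose service is transcript surprisal. This is the value of a linear program. The order $\log(mT)$ of the error is optimal, as is the coefficient of $\log m$. For independent, identically distributed rounds, the leakage beyond the task is $T\min\{h_N,h_Z\}-O(1)$ whenever the task-conditioned entropies $h_N$ and $h_Z$ of state and message differ. When they are equal, we find the exact coefficient of the $\sqrt T$ correction, which is twice that of a sender that sees all states in advance. In particular, a system certified to leak nothing beyond the task in one round can leak at a positive rate in a dialogue.
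\end{abstract}

\section{Introduction}\label{sec-intro}

An agent that has no room for a secret in its present message can keep it for a later one. Suppose that an on-device assistant works through a long task with a remote agent. It reads private records as the work proceeds, and each reply from the remote agent may change what it is asked next. A monitor between the two verifies that the whole dialogue has the authorised distribution. A compromised assistant must reproduce that distribution, and must send each message before it sees the next record. \emph{How much private state can it disclose under these two constraints?}

Pandey, Duttagupta, Zou and Bhati~\cite{pandey} answer this for one round. They split the state into a task-relevant part $R$ and a remainder $N$, and fix the joint law of $R$ and the message $Z$. Their main result~\cite[Theorem~4.2, Corollary~4.3]{pandey} is that the compatible leakage values fill an interval $[I_R,I_R+C_R]$, where $I_R=I(R;Z)$ and $C_R$ is given by minimum-entropy couplings within the task states. Moreover, $C_R=0$ exactly when each task state determines either $N$ or $Z$. Over several rounds their analysis applies to a \emph{block} sender, which is shown all states at the outset. For a \emph{causal} sender they observe that the compatible values again form an interval, whose upper endpoint is attained at a vertex of a polytope and is at most the block value~\cite[Sect.~3.3]{pandey}. They name the analysis of adaptive senders as the next problem.

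A small example shows what changes. Let two kinds of task occur independently with equal probability. The first comes with a private fair bit and has only one authorised message. The second has no private data and two equally likely wordings. Here $C_R=0$, so the single-round audit certifies that nothing beyond the task is disclosed. In a dialogue, however, the sender can store the bits from tasks of the first kind and use them to choose the wordings in tasks of the second kind, tossing a coin when the store is empty. The transcript law is unchanged. The number of tosses is the maximum of a simple random walk, so about $T/2-\sqrt{2T/\pi}$ private bits are disclosed in $T$ rounds.

In general there are no bits to store. Probabilities do not divide evenly, the message law depends on the whole history, and the choice of a message changes how much room later messages offer. Coupling state and message optimally in each round can lose a number of bits linear in $T$. We show that a queue nevertheless gives the right answer for every such system, with a total error logarithmic in the number of rounds and of memory states.

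\noindent\textbf{Contributions.}
\begin{itemize}
\item \textbf{Limits of passive auditing for dialogues (Sect.~\ref{sec-main}).} The largest leakage of a causal, law-preserving sender lies within $\log_2(6mT^2)$ bits of the value of an explicit linear program (Theorem~\ref{thm-main}). No stationarity or independence is assumed. The proof turns any law-preserving sender into one that rarely randomises (Proposition~\ref{prop-forest}).
\item \textbf{Identification and recovery (Sect.~\ref{subsec-recovery}).} We extend the single-round criterion for the audit to determine leakage (Proposition~\ref{prop-ident}), and show that the same queue governs recovery of the entire state sequence (Corollary~\ref{cor-recovery}).
\item \textbf{Optimality of the error (Sect.~\ref{subsec-tight}).} Explicit systems have error arbitrarily close to $\log_2m$ or larger, and others have error at least $\frac14\log_2T-5$ (Proposition~\ref{prop-tight}).
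\item \textbf{The cost of causality (Sect.~\ref{sec-long}).} For stationary ergodic systems we find the leakage rate (Corollary~\ref{cor-rate}). For independent rounds we find the leakage up to a constant when the two entropies differ, and up to $o(\sqrt T)$ when they agree (Theorem~\ref{thm-iid}).
\end{itemize}

Appendix~\ref{app-proofs} contains the complete proofs. Logarithms are to base $2$, and $x^+=\max\{x,0\}$.

\section{Model}\label{sec-model}

We extend the model of~\cite{pandey} to $T\ge1$ rounds. All alphabets are finite, and the sender shares no key with the receiver.

\subsection{Rounds, Private State, and Causal Senders}

In round $t$ the sender observes a state $S_t=(R_t,N_t)$ and emits a message $Z_t$. The task state $R_t$ includes the receiver's reply to the preceding message. We call $\Omega_t=(S^t,Z^t)$ the \emph{history} and $O_t=(R^t,Z^t)$ the \emph{transcript}; both are empty for $t=0$. The source has a memory $M_t\in\{1,\dots,m\}$, with $M_0=1$. Given $\Omega_{t-1}$, a round proceeds by
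\begin{equation}
\begin{aligned}
S_t&\sim\mu_t(\cdot\mid O_{t-1},M_{t-1}),\\
Z_t&\sim Q_t(\cdot\mid\Omega_{t-1},S_t),\\
M_t&=\phi_t(M_{t-1},O_t,S_t).
\end{aligned}
\label{eq-model}
\end{equation}
The kernels $\mu_t$ and the maps $\phi_t$ are fixed, and describe the environment and the receiver. A \emph{causal sender} is any family of kernels $Q=(Q_t)_{t\le T}$. A sender that keeps private coins between rounds induces such a family by conditioning.

Every process on finite alphabets has this form for some $m$. Dependence on the transcript is unrestricted and does not count towards $m$, and neither does the memory of the sender. Thus $m=1$ for independent private records, and also for a secret that is drawn once and has no direct effect on later states, however the receiver adapts to the messages. A Markov source of order $k$ on an alphabet $\mathcal S$ needs only $m=|\mathcal S|^k$.

We say that tasks are \emph{separated} if the $R$-marginal of $\mu_t(\cdot\mid o,j)$ does not depend on the memory value $j$. This always holds when $m=1$.

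\subsection{What the Monitor Fixes}

Let $P_0$ be an arbitrary causal reference sender and $\lambda$ the law of $O_T$ that it induces. We also write $\lambda$ for the marginals and conditionals of this law. The monitor knows $\lambda$ exactly, and cannot distinguish the members of
\begin{equation}
\FT:=\{Q\text{ causal}: O_T\sim\lambda\text{ under }Q\}.
\end{equation}
These senders preserve every utility that depends on tasks, messages and replies. For $T=1$ this is the task-preserving class of~\cite{pandey}. Constant task states give their audit of messages alone.

\subsection{Leakage and Surprisal}

Because later states may react to earlier messages, we measure leakage by directed information~\cite{massey},
\begin{equation}
\Lambda(Q):=\sum_{t=1}^T I_Q(S^t;Z_t\mid Z^{t-1}).
\end{equation}
If $\mu_t$ and $\phi_t$ ignore the messages, or if $T=1$, this is the mutual information $I_Q(S^T;Z^T)$ used in~\cite{pandey}. By the chain rule,
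\begin{equation}
\Lambda(Q)=I_{R,T}+\sum_{t=1}^T I_Q(N^t;Z_t\mid O_{t-1},R_t),
\label{eq-split}
\end{equation}
where $I_{R,T}:=\sum_tI(R^t;Z_t\mid Z^{t-1})$ is fixed by $\lambda$. The remaining sum is the \emph{leakage beyond the task}.

Along a history of positive probability, define the surprisals of the states, the transcript and the sender's choices by
\begin{equation}
\begin{aligned}
X_t&:=-\textstyle\sum_{i\le t}\log\mu_i(S_i\mid O_{i-1},M_{i-1}),\\
Y_t&:=-\log\lambda(O_t),\\
J_t&:=-\textstyle\sum_{i\le t}\log Q_i(Z_i\mid\Omega_{i-1},S_i),
\end{aligned}
\end{equation}
and put $W_t:=Y_t-X_t$, so that $W_0=0$. As functions of the history, $X_t$, $Y_t$ and $W_t$ do not depend on the sender. The variable $J_t$ always refers to the sender that generates the history. For $Q\in\FT$,
\begin{equation}
P_Q(\Omega_t)=2^{-X_t-J_t},\quad \Lambda(Q)=H(Z^T)-\E_QJ_T,
\label{eq-basic}
\end{equation}
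and $H(Z^T)$ is fixed by $\lambda$. The sender that leaks most is therefore the one that adds the least randomness of its own.

\section{Leakage Under a Fixed Transcript Law}\label{sec-main}

\subsection{Compatible Leakage Range}

Consider a queue that receives $X_t-X_{t-1}$ units in round $t$ and can serve $Y_t-Y_{t-1}$. Its backlog follows Lindley's recursion~\cite{lindley}, with $q_0=0$ and
\begin{equation}
q_t=(q_{t-1}-W_t+W_{t-1})^+=\max_{0\le i\le t}W_i-W_t.
\label{eq-queue}
\end{equation}
The total unused service is $q_T+W_T=\max_tW_t$. Define
\begin{equation}
D_T:=\min_{Q\in\FT}\E_Q\Bigl[\max_{0\le t\le T}W_t\Bigr].
\label{eq-D}
\end{equation}
Both the constraints and the objective are linear in the law of $\Omega_T$. By contrast, maximising $\Lambda$ exactly is NP-hard already for one round~\cite{kovacevic}.

\begin{theorem}[Leakage of causal senders]\label{thm-main}
The set $\{\Lambda(Q):Q\in\FT\}$ is a closed interval. Its upper endpoint $L_T$ satisfies
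\begin{equation}
0\le H(Z^T)-D_T-L_T\le\log(6mT^2).
\label{eq-main}
\end{equation}
If tasks are separated, its lower endpoint is $I_{R,T}$.
\end{theorem}

The first inequality has a short proof. A history is no more likely than its transcript, so $J_t\ge W_t$ by Eq.~\eqref{eq-basic}. Since $J_t$ is nondecreasing, every $Q\in\FT$ satisfies
\begin{equation}
J_T\ge\max_{0\le t\le T}W_t\quad\text{almost surely}.
\label{eq-converse}
\end{equation}
The second inequality says that one sender can nearly meet these $T$ lower bounds at once. It is proved in Appendix~\ref{app-main} from the construction of Sect.~\ref{subsec-forest}.

No optimisation remains when $m=1$ and each $N_t$ is uniform on a set determined by $(O_{t-1},R_t)$. In that case $W_t$ is a function of the transcript, and $D_T$ is an expectation under $\lambda$. For example, suppose that the only private datum is a uniform $k$-bit secret $N_1$, independent of $R_1$. Against any receiver, the largest leakage beyond the task is then within $\log(6T^2)$ of
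\[
\E_\lambda\min\Bigl\{k,\ -\sum_t\log\lambda(Z_t\mid O_{t-1},R_t)\Bigr\}.
\]

\subsection{A Sender That Randomises Along Forests}\label{subsec-forest}

A minimiser in Eq.~\eqref{eq-D} may itself be very random. We remove most of its randomness while retaining the statistics that matter. A \emph{label} is a sequence
\[
K_0=0,\qquad K_t=\psi_t(K_{t-1},M_{t-1},O_t,S_t),
\]
given by fixed maps $\psi_t$. Its \emph{summary} is $V_t=(O_t,M_t,K_t)$.

\begin{proposition}[Forest sender]\label{prop-forest}
For every $Q\in\FT$ and every label there are a sender $Q'\in\FT$ and a function $\tau=\tau(\Omega_T)\in\{0,\dots,T\}$ with the following properties. Each $V_t$ has the same law under $Q'$ as under $Q$. For all nonnegative functions $w_0,\dots,w_T$ of the label,
\begin{equation}
\E_{Q'}\bigl[2^{J_T-W_\tau}w_\tau(K_\tau)\bigr]\le w_0(0)+m\sum_{t=1}^T\sum_k w_t(k).
\label{eq-kraft}
\end{equation}
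\end{proposition}

In each round, $Q'$ transports the law of its past to the required law of $V_t$ by a plan supported on a forest. Rooting the forest gives each past a default message, and each value of $V_t$ is entered by at most one non-default edge. Let $\tau$ be the last round with a non-default message. Then $\tau$, $V_\tau$ and the later states determine the whole history, including all earlier random choices. The cost of describing a round and a label is therefore paid once for the dialogue. Appendix~\ref{app-forest} gives the details. For Theorem~\ref{thm-main}, the label is a rounded backlog.

\subsection{Identification and Recovery}\label{subsec-recovery}

When tasks are separated, let $Q^\circ$ be the sender that ignores the private data and draws $Z_t$ from $\lambda(\cdot\mid O_{t-1},R_t)$.

\begin{proposition}[When the audit determines leakage]\label{prop-ident}
Suppose tasks are separated. Then $\Lambda$ is constant on $\FT$ if and only if, for every $t$ and every value of $(O_{t-1},R_t)$ of positive probability, the conditional law of $N^t$ or of $Z_t$ under $Q^\circ$ is a point mass.
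\end{proposition}

The single-round criterion thus has to be applied to the whole private past. We next turn to decoding. For an integer $\ell\ge1$, let $p^\star(\ell)$ be the largest probability that a list of at most $\ell$ sequences, computed from $O_T$, contains $S^T$. The maximum is over decoders and over $Q\in\FT$. Put $\Pi(x):=\max_{Q\in\FT}\Pr_Q[q_T\le x]$, which is again the value of a linear program.

\begin{corollary}[Recovery of the state sequence]\label{cor-recovery}
For every $u\ge0$,
\[
\Pi\Bigl(\log\frac{\ell}{6mT^2}-u\Bigr)-2^{-u}\le p^\star(\ell)\le\Pi(\log\ell+u)+2^{-u}.
\]
\end{corollary}

Up to these errors, the final backlog is the number of bits that the receiver still has to guess. Both statements are proved in Appendix~\ref{app-ident}.

\subsection{Two Concrete Constructions}\label{subsec-tight}

Neither $m$ nor $T$ can be removed from the error in Eq.~\eqref{eq-main}.

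\begin{proposition}[Optimality of the error]\label{prop-tight}
Write $e:=H(Z^T)-D_T-L_T$.
\begin{enumerate}
\item[(a)] For all $m\ge2$, $T\ge3$ and $\varepsilon>0$, some system with $m$ memory states has $e\ge\log m-\varepsilon$.
\item[(b)] For every $T$, some system with $m=1$ has $e\ge\frac14\log T-5$.
\end{enumerate}
In both systems the task state is constant and the states ignore the messages.
\end{proposition}

In (a), the queue stays balanced only if the second message repeats the first state. The audited law then forces the first message to be independent of that state. In (b), states and messages are uniform on alphabets whose sizes alternate between $k$ and $k+1$. The queue never holds more than one bit, but exact agreement with $\lambda$ imposes integrality conditions that force the sender to randomise (Appendix~\ref{app-tight}). For $T\ge3$, the worst-case error is therefore $\Theta(\log(mT))$ as $mT\to\infty$.

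\section{Leakage in Long Dialogues}\label{sec-long}

We now evaluate $L_T$ when the states ignore the messages, so that $\Lambda(Q)=I_Q(S^T;Z^T)$.

\subsection{Stationary Systems}

\begin{corollary}[Leakage rate]\label{cor-rate}
Fix a source with finite $m$ that ignores the messages, and a reference sender, for all rounds. Suppose that $(S_t)$ and $(R_t,Z_t)$ are stationary and ergodic under the reference, and write $\bar H$ for entropy rate. Then
\[
\lim_{T\to\infty}L_T/T=\bar H(Z)-\bigl(\bar H(R,Z)-\bar H(S)\bigr)^+.
\]
\end{corollary}

Tasks need not be separated here. The formula holds even when later tasks give the monitor noisy evidence about earlier private records (Appendix~\ref{app-rate}).

\subsection{Independent Rounds}

Suppose that the triples $(R_t,N_t,Z_t)$ are independent and identically distributed under the reference sender, and take $m=1$. The deployed sender may still use its whole past. Let $p$ be the law of $R$, and let $\alpha_r$ and $\beta_r$ be the reference laws of $N$ and $Z$ given $R=r$. Put $I_R:=I(R;Z)$ and
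\begin{align*}
a&:=-\log\alpha_R(N),& h_N&:=\E a=H(N\mid R),\\
b&:=-\log\beta_R(Z),& h_Z&:=\E b=H(Z\mid R).
\end{align*}
Define nonnegative numbers $\sigma_N,\sigma_Z,\sigma_R,\sigma$ by
\begin{gather*}
\sigma_N^2:=\E\Var(a\mid R),\qquad\sigma_Z^2:=\E\Var(b\mid R),\\
\sigma_R^2:=\Var\bigl(H(\beta_R)-H(\alpha_R)\bigr),\\
\sigma^2:=\sigma_R^2+(\sigma_N-\sigma_Z)^2.
\end{gather*}
Let $L_T^{\mathrm{blk}}$ be the largest leakage of a block sender, that is, of any kernel from $S^T$ to $Z^T$ that preserves $\lambda$.

\begin{theorem}[The cost of causality]\label{thm-iid}
Let $h:=\min\{h_N,h_Z\}$ and $g:=|h_N-h_Z|$.
\begin{enumerate}
\item[(a)] If $g>0$, then for every $T$,
\begin{align*}
0&\le T(I_R+h)-L_T\\
&\le\frac{3(\Var a+\Var b)}{2g}+\log\frac1{1-2^{-g/3}}.
\end{align*}
\item[(b)] If $g=0$, then as $T\to\infty$,
\begin{align*}
L_T&=T(I_R+h)-2\sigma\sqrt{T/(2\pi)}+o(\sqrt T),\\
L_T^{\mathrm{blk}}&=T(I_R+h)-\sigma\sqrt{T/(2\pi)}+o(\sqrt T).
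\end{align*}
\end{enumerate}
\end{theorem}

The form of $\sigma$ reflects what the sender controls. It cannot alter the fluctuations caused by the tasks. It can, however, follow a stretch of surprising private data with a stretch of surprising messages, so that $\sigma_N$ and $\sigma_Z$ subtract. A convexity argument shows that no coupling does better. The factor two is the ratio between the expected maximum of a Brownian motion and the expected positive part of its endpoint. The proofs are in Appendices~\ref{app-rate} and~\ref{app-critical}.

\subsection{What a Single-Round Audit Misses}

If $h_Z>h_N$, part~(a) gives a sender for which $H(N^T\mid R^T,Z^T)$ is bounded independently of $T$. All but a constant number of private bits are then disclosed, whatever the value of $C_R$. More generally, the leakage beyond the task grows linearly unless $h_N=0$ or $h_Z=0$. The single-round certificate $C_R=0$ allows some task states to fix the private data and others to fix the message. In a dialogue, the same one of these alternatives must hold in all task states.

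The example of Sect.~\ref{sec-intro} has $h_N=h_Z=1/2$ and $\sigma=1$, in agreement with part~(b). For a fair private bit and message law $(2/3,1/3)$, Pandey et al.\ compute $0.459$ bits for one round and $1.099$ bits for two causal rounds. Part~(a) gives $L_T=Th_Z-O(1)$ with $h_Z\approx0.918$, twice the single-round value.

\section{Related Work}\label{sec-related}

\noindent\textbf{Passive audits and steganography.} The audit model, the single-round intervals and the interval structure for causal senders are due to Pandey et al.~\cite{pandey}. Proposition~\ref{prop-ident} iterates their point-mass argument. Schroeder de Witt et al.~\cite{dewitt} identify perfectly secure steganography with coupling, and Ryabko and Ryabko~\cite{ryabko} approach the entropy of a finite-memory cover source with perfect security. Li, Chen and Asoodeh~\cite{lca} study lossless encoding when only the marginal of each output symbol is prescribed. In these coding problems the hidden data are available when the encoder needs them. Here they arrive during the dialogue.

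\noindent\textbf{Couplings and minimum entropy.} For one round, minimum-entropy coupling is NP-hard~\cite{kovacevic}. It is determined within a constant by majorisation and information-spectrum bounds~\cite{cicalese,shkel,compton}, and has an additive approximation scheme~\cite{wang}. These results give better constants than Theorem~\ref{thm-main} at $T=1$, and Eq.~\eqref{eq-converse} applies the elementary inequality behind the spectrum bounds at every time. Applied to whole sequences, they produce block senders. Yu and Tan~\cite{yutan} find the first-order behaviour of block couplings of product laws, and Kumagai and Hayashi~\cite{kumagai} give second-order rates for approximate block conversion. With a constant task state, the block formula in Theorem~\ref{thm-iid}(b) can also be derived from the one-round bounds and the central limit theorem. We include it for comparison with the causal formula.

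\noindent\textbf{Sequential simulation.} The interval algorithm~\cite{hanhoshi} and randomness recycling~\cite{draper} sample exactly at nearly the entropy cost, reading input symbols on demand. Maniches~\cite{maniches} minimises the entropy of a seed that realises a prescribed causal channel, whereas we prescribe only the audited law. Sinai's factor theorem and its one-sided form~\cite{sinai,ow} give stationary causal codings onto independent processes of no greater entropy. They are the closest first-order precedent for Corollary~\ref{cor-rate}, but they read an infinite past. Unequal variances of surprisal are a known square-root obstruction for finitary codes~\cite{harvey}.

\noindent\textbf{Causal transport and control.} Eq.~\eqref{eq-D} is a causal transport problem in the sense of~\cite{backhoff}, extended to allow feedback. Proposition~\ref{prop-forest} uses two classical devices. Derman and Strauch~\cite{derman} replace a policy by a memoryless one with the same one-time marginals, and Lenstra, Shmoys and Tardos~\cite{lst} round a sparse fractional assignment by rooting its trees. The further step here is to count histories by their last non-default message, which keeps the losses of individual rounds from adding up.

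\section{Conclusion}

What a causal sender can hide in an authorised dialogue is governed by a queue of surprisal. This description is accurate to $\log(6mT^2)$ bits for every reference sender and receiver, and the order of the error cannot be improved. For independent rounds it shows that ignorance of future records costs the sender at most $O(\sqrt T)$ bits, and that a certificate for one round does not extend to the dialogue.

The forest sender is built from tables that may be exponentially large in $T$, and we make no claim about efficient implementation. The best coefficient of $\log T$ in Eq.~\eqref{eq-main} remains open between $1/4$ and $2$.

\appendices

\section{Proofs}\label{app-proofs}

\subsection{The forest sender}\label{app-forest}

\begin{proof}[Proof of Proposition~\ref{prop-forest}]
We use two properties of the summary. The conditional law of $S_t$ given $\Omega_{t-1}$ depends only on $V_{t-1}$, and $V_t$ is a fixed function of $(V_{t-1},S_t,Z_t)$.

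\emph{Construction.} Suppose $Q'_1,\dots,Q'_{t-1}$ have been defined so that $V_{t-1}$ has the same law as under $Q$. This holds for $t=1$, since $V_0$ is constant. Then $(V_{t-1},S_t)$ also has the same law under the two senders. Call a value $x$ of $(\Omega_{t-1},S_t)$ a \emph{past} if its probability $P'(x)$ under $Q'$ is positive. Let $v(x,z)$ be the summary obtained by appending the message $z$ to $x$. Consider the nonnegative arrays $\gamma$ satisfying
\begin{equation}
\begin{aligned}
\sum_z\gamma(x,z)&=P'(x)&&\text{for all }x,\\
\sum_{(x,z):\,v(x,z)=v}\gamma(x,z)&=\Pr\nolimits_Q[V_t=v]&&\text{for all }v.
\end{aligned}
\label{eq-transport}
\end{equation}
One solution is $\gamma(x,z)=P'(x)\Pr_Q[Z_t=z\mid V_{t-1},S_t]$, with the conditioning values read from $x$. Indeed, it gives $(V_{t-1},S_t,Z_t)$ the same law as under $Q$.

Choose a solution of minimal support. Regard each pair $(x,z)$ in the support as an edge between $x$ and $v(x,z)$ in a bipartite graph of pasts and summaries. There are no parallel edges, because a summary contains the last message. There is no cycle either. Otherwise we could alternately add and subtract a common amount around the cycle, preserving Eq.~\eqref{eq-transport}, until some edge vanished. The graph is therefore a forest. Set $Q'_t(z\mid x):=\gamma(x,z)/P'(x)$, and define $Q'_t$ arbitrarily elsewhere. Then $V_t$ has the required law. Since $V_T$ contains $O_T$, the completed sender lies in $\FT$.

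\emph{Default messages.} Root each tree of the round-$t$ forest at a summary. Every past $x$ has positive mass, so it lies on an edge and has a parent. Let $d_t(x)$ be the message on the edge to that parent. Every other edge at $x$ leads to a child of $x$, and a summary has at most one parent. Hence:
\begin{quote}
$(*)$ For each $v$, at most one value of $\Omega_t$ of positive $Q'$-probability has both $V_t=v$ and $Z_t\ne d_t(\Omega_{t-1},S_t)$.
\end{quote}
Let $\tau$ be the last round in which $Z_t\ne d_t(\Omega_{t-1},S_t)$, with $\tau=0$ if there is none.

\emph{Counting.} Fix $t$ and $v=(o,j,k)$. Let $\mathcal H_{t,v}$ be the set of complete histories of positive $Q'$-probability with $\tau=t$ and $V_t=v$. All its members share their first $t$ rounds, by $(*)$ if $t\ge1$ and trivially if $t=0$. They use only default messages afterwards. Start from this common prefix, draw the later states by Eq.~\eqref{eq-model}, and always send the default message, extended arbitrarily where it is undefined. This experiment produces each member of $\mathcal H_{t,v}$ with probability $2^{-(X_T-X_t)}$. Consequently,
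\[
\sum_{\omega\in\mathcal H_{t,v}}2^{-(X_T(\omega)-X_t(\omega))}\le1.
\]
On $\mathcal H_{t,v}$, Eq.~\eqref{eq-basic} gives
\[
P_{Q'}(\omega)\,2^{J_T-W_t}=\lambda(o)\,2^{-(X_T-X_t)}.
\]
Thus $\mathcal H_{t,v}$ contributes at most $\lambda(o)w_t(k)$ to the left side of Eq.~\eqref{eq-kraft}. For $t=0$ there is a single summary, contributing at most $w_0(0)$. For $t\ge1$, summing over $o$, $j$ and $k$ gives at most $m\sum_kw_t(k)$.
\end{proof}

\subsection{The compatible leakage range}\label{app-main}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
A law $P$ of $\Omega_T$ comes from a causal sender exactly when
\[
P(\omega_{t-1},s_t)=P(\omega_{t-1})\,\mu_t\bigl(s_t\mid o_{t-1},M_{t-1}(\omega_{t-1})\bigr)
\]
for all $t$, $\omega_{t-1}$ and $s_t$. Together with $O_T\sim\lambda$, these equations define a compact convex polytope, which contains the reference law. Leakage is a continuous function of $P$, so its range is a closed interval. The minimum in Eq.~\eqref{eq-D} is also attained. Eqs.~\eqref{eq-basic} and~\eqref{eq-converse} give $L_T\le H(Z^T)-D_T$.

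For the other inequality, use the label
\[
K_t:=\tfrac1T\bigl\lceil T\,(K_{t-1}-W_t+W_{t-1})^+\bigr\rceil.
\]
This is a label because
\[
W_t-W_{t-1}=\log\frac{\mu_t(S_t\mid O_{t-1},M_{t-1})\,\lambda(O_{t-1})}{\lambda(O_t)}
\]
is a function of $(M_{t-1},O_t,S_t)$. If one of these probabilities vanishes we put $K_t=0$; this has probability zero for senders in $\FT$. The definition shows that $W_t+K_t$ is nondecreasing in $t$. Induction using Eq.~\eqref{eq-queue} gives
\begin{equation}
q_t\le K_t\le q_t+t/T.
\label{eq-round}
\end{equation}

Take any $Q\in\FT$ and apply Proposition~\ref{prop-forest} with $w_t(k)=2^{-k}$. Labels are nonnegative multiples of $1/T$, and $1-2^{-x}\ge x/2$ on $[0,1]$, so $\sum_kw_t(k)\le2T$. Since $W_\tau+K_\tau\le W_T+K_T$,
\begin{equation}
\E_{Q'}\,2^{J_T-W_T-K_T}\le1+2mT^2\le3mT^2.
\label{eq-moment}
\end{equation}
The law of $K_T$ is the same under $Q$ and $Q'$. So is the mean
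\[
\E W_T=H(\lambda)-\sum_t\E\,H\bigl(\mu_t(\cdot\mid O_{t-1},M_{t-1})\bigr),
\]
because it depends only on the laws of the individual summaries. Jensen's inequality and Eq.~\eqref{eq-round} now yield
\begin{align*}
\E_{Q'}J_T&\le\E_Q[W_T+K_T]+\log(3mT^2)\\
&\le\E_Q[W_T+q_T]+1+\log(3mT^2)\\
&=\E_Q\max_tW_t+\log(6mT^2).
\end{align*}
Choosing $Q$ to attain $D_T$ and using Eq.~\eqref{eq-basic} proves Eq.~\eqref{eq-main}.

Finally, suppose tasks are separated. The law of $R_t$ given $O_{t-1}$ is then the same for every sender. Hence $Q\in\FT$ if and only if, for every $t$,
\begin{equation}
\Pr\nolimits_Q[Z_t=\cdot\mid O_{t-1},R_t]=\lambda(\cdot\mid O_{t-1},R_t)\quad\text{a.s.}
\label{eq-separated}
\end{equation}
In particular $Q^\circ\in\FT$. The terms of the sum in Eq.~\eqref{eq-split} are nonnegative and vanish for $Q^\circ$, so the lower endpoint is $I_{R,T}$.
\end{proof}

\subsection{Identification and recovery}\label{app-ident}

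\begin{proof}[Proof of Proposition~\ref{prop-ident}]
Assume the point-mass condition and let $Q\in\FT$. Suppose inductively that $\Omega_{t-1}$ has the same law under $Q$ and $Q^\circ$. Then so does $(\Omega_{t-1},S_t)$. Given $(O_{t-1},R_t)$, the pair $(N^t,Z_t)$ therefore has the same marginals under both senders. One marginal is a point mass, so the joint laws agree. Thus the laws of $\Omega_t$ agree for all $t$, and $\Lambda(Q)=\Lambda(Q^\circ)$.

Conversely, suppose the condition fails at some $t$ and $(o_{t-1},r_t)$. Two laws that are not point masses have a coupling other than their product, obtained by perturbing the product on a $2\times2$ rectangle of its support. Let $Q$ use such a coupling of $N^t$ and $Z_t$ at $(o_{t-1},r_t)$, and agree with $Q^\circ$ everywhere else. Eq.~\eqref{eq-separated} holds in every round, so $Q\in\FT$. By Eq.~\eqref{eq-split}, $\Lambda(Q)>I_{R,T}=\Lambda(Q^\circ)$.
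\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-recovery}]
By Eq.~\eqref{eq-basic}, the posterior probability of $S^T$ given $O_T$ is $2^{W_T-J_T}$. By Eq.~\eqref{eq-converse}, this is at most $2^{-q_T}$. For each transcript, the listed sequences with $q_T>\log\ell+u$ therefore have total posterior mass at most $2^{-u}$. This proves the upper bound.

For the lower bound, put $x:=\log(\ell/(6mT^2))-u$. Let $Q$ attain $\Pi(x)$, and let $Q'$ be as in Appendix~\ref{app-main}. By Eq.~\eqref{eq-round},
\[
\Pr\nolimits_{Q'}[K_T\le x+1]=\Pr\nolimits_Q[K_T\le x+1]\ge\Pi(x).
\]
By Eq.~\eqref{eq-moment} and Markov's inequality, $J_T-W_T\le K_T+\log(3mT^2)+u$ except with probability at most $2^{-u}$. When both events occur, the true sequence has posterior probability at least $1/\ell$. The decoder lists all such sequences, of which there are at most $\ell$.
\end{proof}

\subsection{Optimality of the error}\label{app-tight}

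By Eq.~\eqref{eq-basic}, $e=\min_{Q\in\FT}\E_QJ_T-D_T$. In both constructions the reference sender ignores the states.

\begin{proof}[Proof of Proposition~\ref{prop-tight}(a)]
Rounds after the third have constant states and messages. Fix a large integer $n$. Let $S_1,S_2$ be independent and uniform on $\{1,\dots,m\}$, and given them let $S_3$ be uniform on $\{1,\dots,2^{nS_1}\}$. The source only has to remember $S_1$. Under $\lambda$, let $Z_1,Z_2$ be independent and uniform on $\{1,\dots,m\}$, and given them let $Z_3$ be uniform on $\{1,\dots,2^{nZ_2}\}$. Then $W_1=W_2=0$ and $W_3=n(Z_2-S_1)$. The sender that sets $Z_2=S_1$ and draws the other messages with fresh coins lies in $\FT$, so $D_T=0$.

Take any $Q\in\FT$ and put $\delta:=\Pr_Q[Z_2\ne S_1]$. Since $Z_2$ and $S_1$ have the same mean, Eq.~\eqref{eq-converse} gives
\[
\E J_T\ge n\,\E(Z_2-S_1)^+=\tfrac n2\,\E|Z_2-S_1|\ge n\delta/2.
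\]
Since $Z_1$ and $Z_2$ are independent, Fano's inequality gives
\begin{align*}
I(Z_1;S_1)&\le I(Z_1;S_1\mid Z_2)\\
&\le H(S_1\mid Z_2)\le h_2(\delta)+\delta\log m,
\end{align*}
where $h_2$ is binary entropy. Hence also
\[
\E J_T\ge\E J_1=H(Z_1\mid S_1)\ge(1-\delta)\log m-h_2(\delta).
\]
If $\delta\ge2(\log m)/n$, the first bound is at least $\log m$. Otherwise the second is at least $\log m-\varepsilon$, provided $n$ is large enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-tight}(b)]
Let $k:=\lfloor T^{1/4}\rfloor$. The states are independent and uniform, on $k$ values in odd rounds and $k+1$ values in even rounds. Under $\lambda$ the messages are independent and uniform, on $k+1$ values in odd rounds and $k$ values in even rounds. Thus $2^{W_t}$ equals $1+1/k$ for odd $t$ and $1$ for even $t$, and $D_T\le1$.

Fix $Q\in\FT$ and a real number $c\in[1,k]$. Define
\[
F_t:=2^{J_t}\mathbf 1\{2^{J_t}\le c\},\qquad G_t:=\E[F_t\mid O_t].
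\]
Both lie in $[0,c]$. Since $J_t$ is nondecreasing, $F_t$ decreases at most once, and so $\sum_t(F_{t-1}-F_t)^+\le c$. Expanding the squares and using the tower property gives
\begin{equation}
\begin{aligned}
&\sum_{t=1}^T\E(G_t-G_{t-1})^2\\
&\quad=\E G_T^2-G_0^2+2\sum_{t=1}^T\E[G_{t-1}(F_{t-1}-F_t)]\\
&\quad\le3c^2.
\end{aligned}
\label{eq-variation}
\end{equation}

A history of positive probability has posterior probability $2^{W_t-J_t}$ given $O_t$. Hence $G_t$ is $2^{W_t}$ times the number of such histories that are consistent with $O_t$ and satisfy $2^{J_t}\le c$. For even $t$ it is an integer. For odd $t$ it equals $j+j/k$ for an integer $j\ge0$, and $j<k$ because $G_t\le k$. So if $t$ is odd and $G_t>0$, then $|G_t-G_{t-1}|\ge1/k$. Moreover,
\[
\Pr[G_t>0]\ge\Pr[F_t>0]\ge\Pr[2^{J_T}\le c].
\]
There are at least $T/2$ odd rounds, so Eq.~\eqref{eq-variation} implies
\[
\Pr[2^{J_T}\le c]\le6k^2c^2/T\le6c^2/k^2.
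\]
It follows that $\Pr[J_T\le\log k-u]\le6\cdot4^{-u}$ for all $u\ge0$; for $u>\log k$ the event is empty. Integrating,
\[
\E(\log k-J_T)^+\le\int_0^\infty\min\{1,6\cdot4^{-u}\}\,du<3.
\]
Therefore $e\ge\log k-4\ge\frac14\log T-5$.
\end{proof}

\subsection{Rates and unequal entropies}\label{app-rate}

\begin{proof}[Proof of Corollary~\ref{cor-rate}]
Since the source ignores the messages, $X_t$ is the surprisal of $S^t$. The law of the process $(X_t)$ is thus the same for all $Q\in\FT$, as is that of $(Y_t)$. The Shannon--McMillan theorem~\cite{mcmillan} states that the normalised surprisal of a stationary ergodic process on a finite alphabet converges in $L^1$ to its entropy rate. For fixed $k$, put $t_i=\lfloor iT/k\rfloor$. Monotonicity of $X_t$ gives
\begin{align*}
&\max_{t\le T}|X_t-t\bar H(S)|\\
&\quad\le\sum_{i=0}^k|X_{t_i}-t_i\bar H(S)|+(T/k+1)\bar H(S).
\end{align*}
Letting $T\to\infty$ and then $k\to\infty$ shows that the left side has mean $o(T)$. The same holds for $Y_t-t\bar H(R,Z)$. Hence $D_T=T(\bar H(R,Z)-\bar H(S))^++o(T)$, and Theorem~\ref{thm-main} completes the proof.
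\end{proof}

For independent rounds, let $a_t$ and $b_t$ be the values of $a$ and $b$ in round $t$. The surprisal of $R_t$ cancels in $Y_t-X_t$, so
\begin{equation}
W_t=\sum_{i\le t}(b_i-a_i),\qquad H(Z^T)=T(I_R+h_Z).
\label{eq-iid}
\end{equation}
Under any law-preserving sender, causal or block, each of the sequences $(R_t,a_t)_t$ and $(R_t,b_t)_t$ is i.i.d. The two sequences may depend on each other.

\begin{proof}[Proof of Theorem~\ref{thm-iid}(a)]
Eq.~\eqref{eq-converse} gives $\E J_T\ge T(h_Z-h_N)^+$. By Eqs.~\eqref{eq-basic} and~\eqref{eq-iid}, this is the first inequality.

For the second we use Kingman's bound~\cite{kingman}: a random walk started at $0$, with i.i.d.\ steps of mean $-\epsilon<0$ and variance $s^2$, has expected supremum at most $s^2/(2\epsilon)$. Put $\epsilon:=g/3$ and $c:=-\log(1-2^{-\epsilon})$. Apply Proposition~\ref{prop-forest} to $P_0$ with the constant label.

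If $h_N>h_Z$, take $w_t=2^{-\epsilon t}$. Eq.~\eqref{eq-kraft} and Jensen's inequality give $\E_{Q'}J_T\le c+\E_{Q'}\max_t(W_t+\epsilon t)$. Now
\[
W_t+\epsilon t=\sum_{i\le t}(b_i-h_Z-\epsilon)+\sum_{i\le t}(h_N-a_i-\epsilon).
\]
Applying Kingman's bound to each sum separately yields $\E_{Q'}J_T\le c+(\Var a+\Var b)/(2\epsilon)$.

If $h_Z>h_N$, take $w_t=2^{-\epsilon(T-t)}$. The quantity to be maximised over $t$ is now
\begin{align*}
W_t+\epsilon(T-t)=W_T&+\sum_{i>t}(a_i-h_N-\epsilon)\\
&+\sum_{i>t}(h_Z-b_i-\epsilon).
\end{align*}
Each sum is a random walk in reversed time, and $\E W_T=Tg$. Hence $\E_{Q'}J_T\le Tg+c+(\Var a+\Var b)/(2\epsilon)$. In both cases Eqs.~\eqref{eq-basic} and~\eqref{eq-iid} give the claim.
\end{proof}

\subsection{Equal entropies}\label{app-critical}

\begin{proof}[Proof of Theorem~\ref{thm-iid}(b)]
Let $D_T^{\mathrm{blk}}$ be the minimum of $\E W_T^+$ over block senders. Apply Theorem~\ref{thm-main} once to the dialogue, and once to a single round with state $S^T$ and message $Z^T$. This gives
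\begin{align*}
L_T&=T(I_R+h)-D_T-O(\log T),\\
L_T^{\mathrm{blk}}&=T(I_R+h)-D_T^{\mathrm{blk}}-O(1).
\end{align*}
Let $\widetilde W_T\in C[0,1]$ interpolate linearly between the values $W_t/\sqrt T$ at the times $t/T$. Let $\Psi(f)$ denote either $\max f$ or $f(1)^+$. Both functionals are convex and $1$-Lipschitz in the supremum norm. For a standard Brownian motion $B$, the reflection principle gives $\E\Psi(B)=2/\sqrt{2\pi}$ and $1/\sqrt{2\pi}$, respectively. Since every causal sender is a block sender, it suffices to prove two statements for both functionals:
\begin{enumerate}
\item[(i)] every sequence of block senders has $\liminf_T\E\Psi(\widetilde W_T)\ge\E\Psi(\sigma B)$;
\item[(ii)] for every $\varepsilon>0$, some sequence of senders in $\FT$ has $\limsup_T\E\Psi(\widetilde W_T)\le\E\Psi(\sigma B)+\varepsilon$.
\end{enumerate}

Write $b_t-a_t=\rho_t+\eta_t-\xi_t$, where
\begin{gather*}
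\rho_t:=H(\beta_{R_t})-H(\alpha_{R_t}),\\
\xi_t:=a_t-H(\alpha_{R_t}),\qquad\eta_t:=b_t-H(\beta_{R_t}).
\end{gather*}
These variables are bounded and centred, with variances $\sigma_R^2$, $\sigma_N^2$ and $\sigma_Z^2$. Both $\xi_t$ and $\eta_t$ have mean zero given $R_t$, and so are uncorrelated with $\rho_t$. We use Donsker's theorem~\cite{billingsley}: rescaled partial sums of centred i.i.d.\ vectors of finite variance converge weakly to a Brownian motion with the same covariance. By Doob's inequality their supremum norms are bounded in $L^2$, so expectations of Lipschitz functionals converge too.

\emph{Proof of (i).} Consider the rescaled partial sums of $(\rho_t,\xi_t,\eta_t)$. Each coordinate converges weakly, so the triples are tight. Pass to a subsequence that realises the lower limit and along which the triples converge to some $(u,x,y)$. By the $L^2$ bounds, the lower limit equals $\E\Psi(u+y-x)$. By Donsker's theorem, $(u,x)$ has the law of $(\sigma_RB',\sigma_NB)$ and $(u,y)$ has the law of $(\sigma_RB',\sigma_ZB)$, where $B'$ is an independent copy of $B$.

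If $\sigma_N=\sigma_Z$, then $\E[y-x\mid u]=0$, and Jensen's inequality gives $\E\Psi(u+y-x)\ge\E\Psi(u)=\E\Psi(\sigma B)$. If $\sigma_N$ or $\sigma_Z$ is zero, then $u+y-x$ has the law of $\sigma B$. Suppose next that $\sigma_Z>\sigma_N>0$, and put $\delta:=\sigma_Z-\sigma_N$. We have the convex combination
\[
u+\frac{\delta}{\sigma_Z}y=\frac{\delta}{\sigma_Z}(u+y-x)+\frac{\sigma_N}{\sigma_Z}\Bigl(u+\frac{\delta}{\sigma_N}x\Bigr).
\]
The left side and the last bracket both have the law of $\sigma B$. By convexity,
\[
\E\Psi(\sigma B)\le\frac{\delta}{\sigma_Z}\E\Psi(u+y-x)+\frac{\sigma_N}{\sigma_Z}\E\Psi(\sigma B),
\]
which rearranges to the claim. The case $\sigma_N>\sigma_Z>0$ follows on replacing $(x,y)$ by $(-y,-x)$.

\emph{The sender for (ii).} Divide the rounds into blocks of a fixed length $n$. A \emph{table} is an array of messages $(\zeta_{r,j})$ indexed by task states $r$ and $1\le j\le n$. Its reference law has independent entries $\zeta_{r,j}\sim\beta_r$. Define its score by
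\[
\Sigma:=\sum_r\sum_{j\le\lfloor np(r)\rfloor}\bigl(-\log\beta_r(\zeta_{r,j})-H(\beta_r)\bigr),
\]
and let $F$ be the distribution function of the score under the reference law.

Let $\Upsilon_k$, $\Xi_k$ and $\Theta_k$ be the sums of $\rho_t$, $\xi_t$ and $\eta_t$ over block $k$. Let $F_k$ be the conditional distribution function of $\Xi_k$ given the tasks of that block. At the end of block $k$, the sender draws $U_k$ uniformly from $[F_k(\Xi_k-),F_k(\Xi_k)]$. Initially it draws an independent uniform $U_0$. Given the entire task sequence, the $U_k$ are independent and uniform on $[0,1]$. Also $\Xi_k=F_k^{-1}(U_k)$ almost surely, where inverses denote quantile functions.

Before block $k$, the sender draws table $k$ from the reference law conditioned on having score $\Sigma_k:=F^{-1}(U_{k-1})$. During the block, it answers the $j$th occurrence of task $r$ with entry $(r,j)$. This rule is causal. The tables are i.i.d.\ with the reference law, and independent of the task sequence. No entry is used twice. Given the tasks, the messages are therefore independent with laws $\beta_{R_t}$, and the sender lies in $\FT$ for every $T$.

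\emph{Proof of (ii).} At the ends of blocks,
\begin{equation}
\begin{aligned}
W_{kn}={}&\sum_{i\le k}(\Upsilon_i+\Sigma_{i+1}-\Xi_i)\\
&+\sum_{i\le k}(\Theta_i-\Sigma_i)+\Sigma_1-\Sigma_{k+1}.
\end{aligned}
\label{eq-blocks}
\end{equation}
The last two terms, and the changes of $W_t$ within a block, are deterministically $O(n)$.

The $i$th term of the first sum is a function of the states of block $i$ and of $U_i$. These terms are therefore i.i.d., and they are centred. Write their variance as $ns_n^2$. We claim that $s_n\to\sigma$. If laws converge weakly together with their second moments, then their quantile functions converge almost everywhere and their $L^2(0,1)$ norms converge, so the quantile functions converge in $L^2(0,1)$. By the central limit theorem for bounded independent summands, this applies to $\Sigma/\sqrt n$, with limit $\mathcal N(0,\sigma_Z^2)$. For almost every task sequence, the strong law shows that it also applies to the conditional law of $\Xi_1/\sqrt n$, with limit $\mathcal N(0,\sigma_N^2)$. The conditional second moments are uniformly bounded, so we may average over the tasks by dominated convergence. With $G$ the standard normal quantile of $U_1$, we obtain
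\[
\Bigl\|\frac{\Sigma_2}{\sqrt n}-\sigma_ZG\Bigr\|_2\to0,\qquad
\Bigl\|\frac{\Xi_1}{\sqrt n}-\sigma_NG\Bigr\|_2\to0.
\]
Since $G$ is independent of the tasks, $\Upsilon_1/\sqrt n+(\sigma_Z-\sigma_N)G$ has variance $\sigma^2$. This proves the claim.

The $i$th term of the second sum is a function of table $i$ and the tasks of block $i$, so these terms are also i.i.d. Suppose task $r$ occurs $n_r$ times in the block. Given the tasks, $\Theta_i-\Sigma_i$ is a signed sum of $\sum_r|n_r-\lfloor np(r)\rfloor|$ independent, centred, bounded variables. It therefore has mean zero and unconditional variance $O(\sqrt n)$. By Doob's inequality, the second sum has expected maximum modulus $O(n^{-1/4}\sqrt T)$ over $k\le T/n$.

For fixed $n$, Donsker's theorem applied to the first sum in Eq.~\eqref{eq-blocks} now gives
\[
\limsup_{T\to\infty}\E\Psi(\widetilde W_T)\le\E\Psi(s_nB)+O(n^{-1/4}),
\]
with an implied constant independent of $n$. Taking $n$ large proves (ii).
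\end{proof}

\end{document}
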